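\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Prox}{Prox}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{asm}{Assumption}

\title{A Short Convergence Proof for Randomized Block\\
Coordinate Descent with Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online randomized block coordinate descent with variance reduction (ORBCDVD) updates one block of variables from one mini-batch of samples per iteration. Wang and Banerjee gave a geometric rate for it on strongly convex composite problems. We give a short proof of their theorem, with a smaller contraction factor. The proof tracks the regularizer plus a squared distance and needs no descent inequality. It covers the snapshot chosen in the original proof and also the averaged snapshot. Our smoothness assumption follows from the inequality that the original proof uses, and an example shows that the bound is false under block-wise Lipschitz continuity alone. For the last-iterate snapshot, which the original proof does not treat, we obtain the same rate up to a constant when the inner loop is longer by a logarithmic factor.
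\end{abstract}

\section{Introduction}
Lasso, group lasso and many other regularized learning problems have the form
\begin{align}\label{eq:obj}
\min_{\x\in\R^n}~f(\x)+g(\x)=\frac1I\sum_{i=1}^I f_i(\x)+\sum_{j=1}^J g_j(\x_j)~,
\end{align}
where $f_i$ is the smooth loss on the $i$-th mini-batch, $\x_1,\dots,\x_J$ are disjoint blocks of $\x$, and $g_j$ is a possibly non-smooth penalty. When both $I$ and $J$ are large, it is natural to touch only one mini-batch and one block at a time. Wang and Banerjee~\cite{wb14} combined such steps with the stochastic variance reduced gradient (SVRG) of~\cite{jz13}. Their main result~\cite[Theorem~5]{wb14} states that the resulting method, ORBCDVD, converges linearly in expectation when $f+g$ is strongly convex.

Their proof follows the objective $f+g$ plus a squared distance from one iterate to the next. This requires a descent inequality for $f$ along a block. It also produces an inner product between the gradient error and the step, which are correlated, and this term has to be absorbed.

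In this paper, we remove both steps by leaving $f$ out of the potential. We first move a linear term from $f$ to $g$, so that every $f_i$ and $g$ is minimized at the solution $\x^*$. We then track $g(\x)+\frac\eta2\|\x-\x^*\|^2$, where $1/\eta$ is the step size. This function is block separable, so a random block step changes it, on average, by exactly $1/J$ times as much as a full step. The full step is bounded by expanding one square. The whole proof is in Section~\ref{sec:main}.

Two points in the original statement need care. First, smoothness is introduced in~\cite{wb14} as a block-wise condition but is used in a stronger form. We show that the theorem fails without a strengthening. Second, the proof there restarts each stage from the best inner iterate, whereas the algorithm lists the average or the last iterate. We prove the full bound for the best iterate and for the average. For the last iterate we prove only a weaker statement.

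Section~\ref{sec:relate} describes earlier analyses and what we borrow from them. Section~\ref{sec:alg} gives the assumptions and the algorithm, Section~\ref{sec:theory} contains the proofs, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:relate}
\subsection{Stochastic Gradient Descent with Variance Reduction}
For $J=1$, ORBCDVD is the Prox-SVRG method of Xiao and Zhang~\cite{xz14}. Their proof uses a descent inequality and controls the correlated term through an auxiliary full-gradient step. The recent exposition~\cite{fl26} replaces that step by Young's inequality, as~\cite{wb14} does. In the notation of Section~\ref{sec:alg}, the contraction factor for long inner loops tends to $4L/(\eta-4L)$ in~\cite{xz14,fl26}, to $L/(\eta-2L)$ in~\cite{wb14}, and to $L/(\eta-L)$ here.

The analysis of SAGA~\cite{saga} and its generalization~\cite{ghr20} avoid the descent inequality by using the non-expansiveness of the proximal mapping. They bound distances and require the curvature to come from $f$. Our argument is closest to theirs. The difference is that we keep the value of $g$, which non-expansiveness discards. This gives objective values and needs strong convexity of the sum only. Subtracting from $f_i$ its linearization at $\x^*$ is a device from~\cite{jz13,xz14}. Our second moment bound is the usual SVRG one, with the free weight and the sharpened convexity inequality used in~\cite{saga}.

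Less is known when the snapshot is the last iterate. The bound in~\cite[Section~3.1]{hwl18} needs $\eta>L^2/\gamma$. Even for plain stochastic gradient descent on smooth convex losses, \cite{sk26} leaves open whether last-iterate bounds must contain logarithmic factors. Our treatment of this case uses the Markov chain viewpoint of~\cite{ddb20}.

\subsection{Randomized Block Coordinate Descent}
The standard analyses of randomized block coordinate descent~\cite{nesterov12,rt14} start from the block descent inequality. Other variance reduced versions include a mini-batch method~\cite{zhao14} and a method for $g=0$~\cite{kqr14}. The latter assumes only coordinate-wise smoothness, and its rate pays for the number of coordinates on which each $f_i$ depends, in agreement with Section~\ref{sec:example}. Potentials that add the regularizer to a distance are not new. One appears in the regret analysis of~\cite[Lemma~1]{wb14}, where it is derived through the descent inequality, and another in the analysis of dual averaging in~\cite{fb17}.

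\section{Online Randomized Block Coordinate Descent with Variance Reduction}\label{sec:alg}
All norms are Euclidean, and each $g_j$ is proper, closed and convex.

\begin{asm}\label{asm:smooth}
Each $f_i:\R^n\to\R$ is convex and has an $L$-Lipschitz gradient.
\end{asm}
\begin{asm}\label{asm:strong}
The sum $f+g$ is $\gamma$-strongly convex, where $\gamma>0$.
\end{asm}

In~\cite[Section~4.3]{wb14}, the smoothness hypothesis is put in the form
\begin{align}\label{eq:wb}
\|\nabla_jf_i(\x)-\nabla_jf_i(\y)\|^2\le L\langle\nabla_jf_i(\x)-\nabla_jf_i(\y),\x_j-\y_j\rangle
\end{align}
and applied to points that may differ in every block. Summing~\eqref{eq:wb} over $j$ and using the Cauchy--Schwarz inequality gives Assumption~\ref{asm:smooth} with the same $L$. Thus we assume no more than the original proof uses. Suppose instead that we know only that $f_i$ is convex and that each $\nabla_jf_i$ is $L_{\rm b}$-Lipschitz in the $j$-th block. Then Assumption~\ref{asm:smooth} holds with $L=JL_{\rm b}$~\cite[Lemma~2]{nesterov12}, and Section~\ref{sec:example} shows that a factor of order $J$ is unavoidable.

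Let $\x^*$ be the solution of~\eqref{eq:obj}. The objective gap, and the upper bound on it used in~\cite{wb14}, are
\begin{align*}
F(\x)=f(\x)+g(\x)-f(\x^*)-g(\x^*)~,\qquad
h(\x)=\langle\nabla f(\x),\x-\x^*\rangle+g(\x)-g(\x^*)~.
\end{align*}

ORBCDVD starts from a point $\tx^0$ with $g(\tx^0)<\infty$ and runs in stages. Let $\tx^t$ be the snapshot after $t$ stages.\footnote{The initial point is called $\x^1$ in~\cite{wb14}. We number it $0$ so that the exponent of $\rho$ counts completed stages, as it does in the recursion proved there.} The next stage sets $\x^0=\tx=\tx^t$. For $k=0,\dots,m-1$, it draws $i_k\in\{1,\dots,I\}$ and $j_k\in\{1,\dots,J\}$ uniformly and independently, and sets
\begin{align}
\bv^k&=\nabla f_{i_k}(\x^k)-\nabla f_{i_k}(\tx)+\nabla f(\tx)~,\label{eq:v}\\
\x^{k+1}_{j_k}&=\argmin_{\y}~\langle\bv^k_{j_k},\y\rangle+g_{j_k}(\y)+\frac\eta2\|\y-\x^k_{j_k}\|^2~.\label{eq:step}
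\end{align}
The other blocks stay fixed, so only one block of $\bv^k$ has to be computed. The new snapshot $\tx^{t+1}$ is
\begin{enumerate}
\item[(a)] a point among $\x^1,\dots,\x^m$ with the least value of $h$, or
\item[(b)] the average $\frac1m\sum_{k=1}^m\x^k$, or
\item[(c)] the last iterate $\x^m$.
\end{enumerate}
The proof in~\cite{wb14} treats rule (a), which requires knowledge of $\x^*$. The algorithm there lists (b) and (c).

Put $K=1+\eta/\gamma$ and $\beta=L/(\eta-L)$. For $\eta>2L$, the contraction factor of~\cite{wb14} is
\begin{align}\label{eq:rho}
\rho=\frac{L(m+1)}{(\eta-2L)m}+\frac{(\eta-L)J}{(\eta-2L)m}-\frac1m+\frac{\eta(\eta-L)J}{(\eta-2L)m\gamma}~,
\end{align}
and ours is
\begin{align}\label{eq:rho0}
\rho_0=\frac{(m+1)\beta+(1+\beta)JK-1}{m}~.
\end{align}
Replacing $\beta$ in~\eqref{eq:rho0} by the larger number $L/(\eta-2L)$ gives exactly~\eqref{eq:rho}. Hence $0<\rho_0<\rho$. For example, $\eta=4L$ and $m\ge4J(1+4L/\gamma)$ give $\rho_0\le2/3$.

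\section{The Rate of Convergence}\label{sec:theory}
We use two textbook facts. First, Assumption~\ref{asm:smooth} implies~\cite[Theorem~2.1.5]{nesterov04} that, for all $\x$ and $\y$,
\begin{align}\label{eq:coco}
\frac1{2L}\|\nabla f_i(\x)-\nabla f_i(\y)\|^2\le f_i(\x)-f_i(\y)-\langle\nabla f_i(\y),\x-\y\rangle~.
\end{align}
Second, a $\mu$-strongly convex function $\phi$ with minimizer $\y$ satisfies, for all $\x$,
\begin{align}\label{eq:growth}
\phi(\y)+\frac\mu2\|\x-\y\|^2\le\phi(\x)~.
\end{align}

\subsection{Best and Averaged Snapshots}\label{sec:main}
Translate so that $\x^*=0$, and replace $f_i$ and $g$ by
\begin{align*}
f_i(\x)-f_i(0)-\langle\nabla f_i(0),\x\rangle\qquad\text{and}\qquad g(\x)-g(0)+\langle\nabla f(0),\x\rangle~.
\end{align*}
This subtracts $\nabla f(0)$ from $\bv^k$ and adds the matching linear term to $g$, so the step~\eqref{eq:step} is unchanged. So are $F$, $h$ and the assumptions. Since $-\nabla f(0)$ was a subgradient of $g$ at $0$, we now have
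\begin{align*}
f_i(0)=0~,\qquad\nabla f_i(0)=0~,\qquad g\ge g(0)=0~.
\end{align*}
In particular, $F=f+g$ and $h(\x)=\langle\nabla f(\x),\x\rangle+g(\x)$. Define
\begin{align*}
\Phi(\x)=g(\x)+\frac\eta2\|\x\|^2~,\qquad s(\x)=\frac1{2LI}\sum_{i=1}^I\|\nabla f_i(\x)\|^2~.
\end{align*}
Averaging~\eqref{eq:coco} over $i$ at the pairs $(\x,0)$ and $(0,\x)$ gives $s(\x)\le f(\x)\le\langle\nabla f(\x),\x\rangle-s(\x)$. By~\eqref{eq:growth}, $\frac\gamma2\|\x\|^2\le F(\x)$. Since $f,g\ge0$, it follows that
\begin{align}\label{eq:compare}
s\le F\le h-s\qquad\text{and}\qquad\Phi\le KF~.
\end{align}

\begin{lem}\label{lem:step}
Let $\w^k=\x^k-\bv^k/\eta$ and $0<\lambda<1$. Conditioned on $\x^k$ and $\tx$,
\begin{align}\label{eq:key}
J\,\E[\Phi(\x^{k+1})-\Phi(\x^k)]~\le~\frac\eta2\E\|\w^k\|^2-\Phi(\x^k)~\le~-h(\x^k)+\frac L\eta\left[\frac{s(\x^k)}{\lambda}+\frac{s(\tx)}{1-\lambda}\right].
\end{align}
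\end{lem}
\begin{proof}
Let $\Prox(\w)$ be the minimizer of the $\eta$-strongly convex function $g+\frac\eta2\|\cdot-\w\|^2$. Applying~\eqref{eq:growth} to this function at the point $0$, and dropping $\frac\eta2\|\Prox(\w)-\w\|^2$, gives
\begin{align}\label{eq:prox}
\Phi(\Prox(\w))\le\frac\eta2\|\w\|^2~.
\end{align}
The step~\eqref{eq:step} replaces a uniformly random block of $\x^k$ by the same block of $\Prox(\w^k)$. Since $\Phi$ is block separable, the left side of~\eqref{eq:key} equals $\E\Phi(\Prox(\w^k))-\Phi(\x^k)$. So~\eqref{eq:prox} gives the first inequality.

Since $\E\bv^k=\nabla f(\x^k)$, expanding the square shows that the middle of~\eqref{eq:key} equals $-h(\x^k)+\frac1{2\eta}\E\|\bv^k\|^2$. Write $\bv^k=\ba-(\bb-\E\bb)$ with $\ba=\nabla f_{i_k}(\x^k)$ and $\bb=\nabla f_{i_k}(\tx)$. By convexity of $\|\cdot\|^2$, and because a variance is at most the second moment,
\[
\E\|\bv^k\|^2\le\frac{\E\|\ba\|^2}{\lambda}+\frac{\E\|\bb\|^2}{1-\lambda}
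=2L\left[\frac{s(\x^k)}{\lambda}+\frac{s(\tx)}{1-\lambda}\right].\qedhere
\]
\end{proof}

Summing the lemma over one stage proves the theorem.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{asm:smooth} and~\ref{asm:strong} hold, let $\eta>2L$, and let the snapshots follow rule (a) or rule (b). Then, for all $t\ge0$,
\begin{align*}
\E[f(\tx^t)+g(\tx^t)]-[f(\x^*)+g(\x^*)]\le\rho_0^t\,h(\tx^0)\le\rho^t\,h(\tx^0)~.
\end{align*}
In particular, the expected gap decays geometrically whenever $\rho<1$.
\end{thm}
\begin{proof}
For rule (a), take $\psi=h$ and $\lambda=1/2$. For rule (b), take $\psi=F$ and $\lambda=L/\eta$. By~\eqref{eq:compare}, which includes $2s\le h$, the right side of~\eqref{eq:key} is at most
\begin{align*}
\frac{\beta h(\tx)-h(\x^k)}{1+\beta}\quad\text{in case (a)}~,\qquad\quad
\beta F(\tx)-F(\x^k)\quad\text{in case (b)}~.
\end{align*}
Condition on $\tx=\tx^t$ and sum over $k=0,\dots,m$, where $\x^{m+1}$ is one extra step used only in the analysis. The left side of~\eqref{eq:key} telescopes. Since $0\le\Phi\le K\psi$, in both cases
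\begin{align*}
\psi(\tx)+\sum_{k=1}^m\E\psi(\x^k)\le(m+1)\beta\,\psi(\tx)+(1+\beta)JK\,\psi(\tx)~.
\end{align*}
Moreover $\psi(\tx^{t+1})\le\frac1m\sum_{k=1}^m\psi(\x^k)$, by minimality in case (a) and by convexity of $F$ in case (b). Hence $\E\psi(\tx^{t+1})\le\rho_0\,\E\psi(\tx^t)$. Iterating this and using $F\le\psi\le h$ gives the claim.
\end{proof}

The next two subsections concern the scope of the theorem and play no part in its proof.

\subsection{Block-wise Lipschitz Gradients}\label{sec:example}
The following example shows that $L$ in~\eqref{eq:rho} cannot be read as the block-wise constant $L_{\rm b}$, under any of the three snapshot rules.

\begin{prop}\label{prop:example}
Let $J\ge7$ and $\eta=J-2$. There is an instance of~\eqref{eq:obj} with convex $f_i$, $L_{\rm b}=2$, $\gamma=1$ and $h(\tx^0)=1$ such that $\E F(\tx^1)\ge1/256$ for every $m$ and every choice of $\tx^1$ in the convex hull of $\x^0,\dots,\x^m$.
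\end{prop}
\begin{proof}
Let $N=J-1$ and $\delta=1/(8N)$. The blocks are a scalar $u\in[0,1]$ and $N$ pairs $(p_j,q_j)\in[0,\delta]^2$. Put $d=\sum_j(p_j-q_j)$ and $r=\sum_j(p_j+q_j)$, so that $|d|\le1/8$. Take $I=2$ and
\begin{align*}
f_\pm=\frac12(u\pm d)^2~,\qquad g=\frac r4+\frac12\sum_j(p_j^2+q_j^2)~,
\end{align*}
with $g=\infty$ outside the box. Then $L_{\rm b}=2$, and $F=\frac12(u^2+d^2)+g$ is $1$-strongly convex with minimizer $0$. Start from $u=1$ and $p_j=q_j=0$, where $h=1$.

If the sign $\sigma$ is drawn in the first stage, the components of~\eqref{eq:v} are
\begin{align*}
v_u=u+\sigma d~,\qquad v_{p_j}=-v_{q_j}=d-\sigma(1-u)~.
\end{align*}
An update of $u$ replaces it by $(1-1/\eta)u-\sigma d/\eta$, clipped to $[0,1]$. This moves $u$ by at most $9/(8\eta)<1/4$. If $u>1/2$, it lowers $u$ by at least $3/(8\eta)$, and if $u\le1/2$, it keeps $u\le1/2$.

When $u\le1/2$, one of $v_{p_j},v_{q_j}$ is at most $-3/8$, say $v_{p_j}$. An update of that pair clips $(\eta p_j-v_{p_j}-\frac14)/(\eta+1)\ge\delta$ to $[0,\delta]$, and so sets $p_j=\delta$. Thus a pair that is updated when $u\le1/2$ satisfies $p_j+q_j\ge\delta$ from then on.

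Continue the inner loop indefinitely, and let $\tau$ be the first time at which $u\le1/2$. It is almost surely finite, and $u>1/4$ until the next update of $u$ after $\tau$. By symmetry, the number of distinct pairs drawn between $\tau$ and that update is uniform on $\{0,\dots,N\}$. With probability at least $1/2$ it is at least $N/2$, and then every iterate has $u\ge1/4$ or $r\ge1/16$. On this event, $u+4r\ge1/4$ throughout the convex hull of the iterates. Every point of the hull then has $u\ge1/8$ or $r\ge1/32$, and so $F\ge u^2/2+r/4\ge1/128$.
\end{proof}

With $L=2$, the factor~\eqref{eq:rho} tends to $2/(J-6)$ as $m\to\infty$, which is below $1/256$ for $J\ge600$. The bound $\E F(\tx^1)\le\rho\,h(\tx^0)$ therefore fails. It fails in the same way, for large $J$, with any $L=o(J)L_{\rm b}$.

\subsection{Last-Iterate Snapshots}\label{sec:last}
We do not know whether Theorem~\ref{thm:main} holds for rule (c). The condition $\rho<1$ already forces $m>JK-1$. With an extra logarithmic factor in $m$, we recover the rate $\rho$, though not the leading constant $h(\tx^0)$.

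\begin{prop}\label{prop:last}
Let Assumptions~\ref{asm:smooth} and~\ref{asm:strong} hold, let $\eta>2L$, and let $g$ have a subgradient at $\tx^0$. If $m\ge JK\log(64K/\beta^6)$, then under rule (c) we have $\E F(\tx^t)\le C\rho^t$, with $C$ independent of $t$.
\end{prop}
\begin{proof}
We keep the normalization of Section~\ref{sec:main}, and note that $\beta<1$. The mapping $\Prox$ is non-expansive and acts block by block, and $\x=\Prox(\z)$ exactly when $\eta(\z-\x)\in\partial g(\x)$. So we can choose $\tilde\z^0$ with $\Prox(\tilde\z^0)=\tx^0$ and write $\x^k=\Prox(\z^k)$ throughout. Here a stage starts at $\z^0=\tilde\z^t$, step $k$ replaces block $j_k$ of $\z^k$ by that of $\w^k$, and $\tilde\z^{t+1}=\z^m$.

\emph{Contraction within a stage.} Fix $\tx$, and take one step from two points $\z,\z'$ to $\z_+,\z'_+$ with the same indices. Let $\x=\Prox(\z)$, $\x'=\Prox(\z')$, $\bd=\x-\x'$ and $\be=\z-\z'-\bd$. Let $G_i=\nabla f_i(\x)-\nabla f_i(\x')$, with mean $G$. Adding~\eqref{eq:coco} in both orders gives $\E\|G_i\|^2\le L\langle G,\bd\rangle\le\eta\langle G,\bd\rangle$. Since $\eta\be$ is a difference of subgradients of $g$, we have $\langle\be,\bd\rangle\ge0$ and $\langle G+\eta\be,\bd\rangle\ge\gamma\|\bd\|^2$. Therefore
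\begin{align*}
J\,\E\big[\|\z_+-\z'_+\|^2-\|\z-\z'\|^2\big]&=\E\|\bd-G_i/\eta\|^2-\|\bd+\be\|^2\\
&\le-\frac\gamma\eta\|\bd\|^2-\|\be\|^2\le-\frac1K\|\z-\z'\|^2~,
\end{align*}
where the last step is the Cauchy--Schwarz inequality. One step is thus a strict contraction of the laws with finite second moment in the $2$-Wasserstein metric. This space is complete~\cite[Theorem~6.18]{villani}, so it contains an invariant law.

\emph{The invariant law.} Let $\z'$ have this law, and let $\x',\w'$ be the corresponding points. Invariance gives $\E\|\z'\|^2=\E\|\w'\|^2$. By~\eqref{eq:prox}, the second inequality of~\eqref{eq:key} with $\lambda=L/\eta$, and~\eqref{eq:compare},
\begin{align*}
\E\Phi(\x')\le\frac\eta2\E\|\z'\|^2\le\E[\Phi(\x')-F(\x')]+\beta s(\tx)~.
\end{align*}
Hence $\E s(\x')\le\E F(\x')\le\beta s(\tx)$. Using $\Phi\le KF$, we also get $\frac\eta2\E\|\z'\|^2\le Ks(\tx)$.

\emph{Recursion over stages.} Define
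\begin{align*}
a_t=\Big(\frac\eta2\E\|\tilde\z^t\|^2\Big)^{1/2},\qquad b_t=\big(\E s(\tx^t)\big)^{1/2},\qquad c_t=e^{-m/(2JK)}\big(a_t+\sqrt K\,b_t\big)~.
\end{align*}
Run the stage with snapshot $\tx^t$ alongside a copy started from its invariant law. By the two preceding steps, $\frac\eta2\E\|\z^m-(\z')^m\|^2\le c_t^2$. The function $\sqrt{s\circ\Prox}$ is Lipschitz with constant $\sqrt{L/2}\le\sqrt{\eta/2}$. So Minkowski's inequality gives
\begin{align*}
a_{t+1}\le\sqrt K\,b_t+c_t~,\qquad b_{t+1}\le\sqrt\beta\,b_t+c_t~.
\end{align*}
Put $\epsilon=\beta^{3/2}/2$. The condition on $m$ says that $2\sqrt K e^{-m/(2JK)}\le\epsilon^2$, so $c_{t+1}\le\epsilon^2(b_t+c_t)$. Since $\epsilon^2\le\sqrt\beta$,
\begin{align*}
\epsilon b_{t+1}+c_{t+1}\le(\sqrt\beta+\epsilon)(\epsilon b_t+c_t)~,\qquad\text{where}\quad
(\sqrt\beta+\epsilon)^2\le\frac\beta{1-\beta}=\frac L{\eta-2L}\le\rho~.
\end{align*}
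Thus $b_t$, $c_t$ and $a_t$ are all $O(\rho^{t/2})$. Finally, $f(\x)\le\frac L2\|\x\|^2$ gives $F\le\Phi$, so $\E F(\tx^t)\le a_t^2$ by~\eqref{eq:prox}.
\end{proof}

\section{Conclusions}\label{sec:conclusion}
The linear rate of ORBCDVD follows by summing a one-step inequality for a block separable potential. The argument needs no descent inequality, lowers the contraction factor, and applies to the averaged snapshot as well as the best one. The smoothness constant in the rate cannot be replaced by the block-wise one. We leave open whether the last-iterate snapshot needs the longer inner loop of Proposition~\ref{prop:last}.

\end{document}
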